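# On the Complexity of Context-Bounded Verification under Release/Acquire

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the number of context switches is a standard way to simplify the verification of concurrent programs. For finite-state programs under Release/Acquire, Conrado and Pavlogiannis (POPL'27) proved that context-bounded reachability is decidable if the number of Read-Modify-Write (RMW) operations is bounded as well. They placed the problem between NP and NEXPTIME, and left its complexity open.

We show that their upper bound cannot be improved. Even without RMWs, the problem is NEXPTIME-complete for a context bound given in unary, and 2NEXPTIME-complete for one given in binary. Both lower bounds hold with three threads and two locations. With unrestricted locations, three contexts suffice for NEXPTIME-hardness. We also determine how far the restriction on RMWs can be relaxed. The upper bounds survive unboundedly many RMWs, provided that each thread applies them to one location. If a single thread applies them to two locations, the problem is undecidable with nine contexts. With arbitrary RMWs, it is undecidable with three contexts and in PSPACE with two.

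## 1 Introduction

Context-bounded analysis [12] explores only those executions of a concurrent program in which control passes between threads a few times. Under Sequential Consistency (SC), a context hands only one memory state to the next. This keeps the analysis in NP when the shared state is represented explicitly and the bound is given in unary [10, 12].

Release/Acquire is the fragment of the C/C++ memory model [6] that supports message passing over shared memory. In this model, a thread can read old writes of another thread one after the other. A context can therefore hand an arbitrarily long sequence of values to later contexts.

Abdulla et al. [1] showed that reachability under Release/Acquire is undecidable with four contexts, using Read-Modify-Write (RMW) operations. Conrado and Pavlogiannis [7] showed that it is undecidable without RMWs if the number of contexts is unrestricted, and decidable if both numbers are bounded. For the decidable case they proved NP-hardness and a NEXPTIME upper bound, which becomes 2NEXPTIME for succinct inputs. They listed tight bounds as future work.

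Their decidability theorem could be improved in two directions. Its complexity might be lower, as it is under SC. Its bound on RMWs might also be relaxed, which matters because that bound already rules out a thread that keeps updating one location by compare-and-swap.

**Our contributions.** We use the program model and the notion of context of [7]: threads are finite labeled transition systems, and $k$ bounds the number of contexts. Our first result closes the complexity gap.

**Theorem 1.** *Context-bounded reachability for RMW-free programs under Release/Acquire is complete for the following classes.*

| | fixed $k\ge 3$ | $k$ in unary | $k$ in binary |
|---|---|---|---|
| fixed number $\ge 2$ of locations | NP | NEXPTIME | 2NEXPTIME |
| any number of locations | NEXPTIME | NEXPTIME | 2NEXPTIME |

*Each lower bound holds with three threads and a fixed set of values.*

Since $\mathrm{NP}\ne\mathrm{NEXPTIME}$, the problem with unary $k$ has no polynomial-time reduction to SAT, even for three threads and two locations. Unless $\mathrm{PSPACE}=\mathrm{NEXPTIME}$, it has no polynomial-time reduction to reachability of finite-state programs under SC either.

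Our second result shows that the number of RMWs need not be bounded, and gives an exact threshold on the number of locations to which a thread may apply them.

**Theorem 2.**
1. *The upper bounds of Theorem 1 hold for programs in which each thread applies RMWs to at most one location, with no bound on the number of RMWs.*
2. *Context-bounded reachability is undecidable for $k=9$ and programs in which one thread applies RMWs to two locations, while all other threads are RMW-free.*

Our third result lowers the four contexts of [1] to three, and shows that three is optimal.

**Theorem 3.** *For programs with arbitrary RMWs, context-bounded reachability is*
1. *undecidable for three threads and $k=3$;*
2. *in PSPACE, for $k$ in unary, if $k\le 2$, or there are at most two threads, or there is only one location.*

Thus, unless $\mathrm{PSPACE}=\mathrm{NEXPTIME}$, the three threads, three contexts and two locations in our NEXPTIME lower bounds are each optimal.

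## 2 Preliminaries

### 2.1 Concurrent Programs and Release/Acquire Semantics

**Programs.** A program has finite sets of threads, locations $\mathsf{Loc}$ and values $\mathsf{Val}$. Each thread is a finite labeled transition system (LTS) with an initial and a final state. Its labels are plain reads $\mathsf r(x,v)$, plain writes $\mathsf w(x,v)$, and RMWs $\mathsf{rmw}(x,v,v')$. We write $|Q|$ for the largest number of states of a thread. Below, a *write* is a plain write or an RMW. Locations have no initial values.

**Execution graphs.** An execution graph is a finite set of labeled events with three relations.

- The program order $\mathsf{po}$ totally orders the events of each thread.
- The relation $\mathsf{rf}$ assigns to each plain read and each RMW a *source*. This is another event that writes the value read to the same location.
- The modification order $\mathsf{mo}$ totally orders the writes on each location. We write $w<w'$ for this order.

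Happens-before is $\mathsf{hb}=(\mathsf{po}\cup\mathsf{rf})^+$, and $R^?$ denotes the reflexive closure of a relation $R$. A graph is *consistent* if the following relations are irreflexive: $\mathsf{hb}$, $\mathsf{mo};\mathsf{hb}$ (write-coherence), $\mathsf{mo};\mathsf{hb};\mathsf{rf}^{-1}$ (read-coherence), and $\mathsf{mo};\mathsf{mo};\mathsf{rf}^{-1}$ (atomicity).

For an event $a$, let $\mathrm{ts}(a)$ be $a$ itself if $a$ is a write, and the source of $a$ otherwise.

**Lemma 2.1.** *A graph is consistent iff $\mathsf{hb}$ is irreflexive and the following hold.*
- **(coh)** *If $w$ is a write on the location of $a$ and $w\xrightarrow{\mathsf{hb}}a$, then $w\le \mathrm{ts}(a)$.*
- **(at)** *Every RMW is the immediate $\mathsf{mo}$-successor of its source.*

*Proof.* Condition (coh) is write-coherence when $a$ is a write, and read-coherence when $a$ is a plain read. It places every RMW after its source, and then (at) is equivalent to atomicity. For read-coherence at an RMW $a$, a write on its location that happens before $a$ precedes $a$ by (coh). By (at), it is at most the source of $a$. ∎

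We use two consequences of consistency. If $a\xrightarrow{\mathsf{hb}}b$ on one location, then $\mathrm{ts}(a)\le\mathrm{ts}(b)$. Also, an event $a$ never reads from a *hidden* write, that is, a write $w$ with $w\xrightarrow{\mathsf{hb}}w'\xrightarrow{\mathsf{hb}}a$ for some write $w'$ on the same location.

**Lemma 2.2.** *In a consistent graph, let $a_1,a_2,\dots$ be $\mathsf{po}$-ordered plain reads whose sources are among the $\mathsf{po}$-ordered writes $w_1,w_2,\dots$ on one location. If consecutive reads return different values, then $a_i$ reads from $w_{f(i)}$ for a strictly increasing $f$. In particular, $f(i)\ge i$.*

*Proof.* By (coh), $f$ is non-decreasing, and consecutive reads have different sources. ∎

**Context-bounded reachability.** A *$k$-trace* is a consistent graph together with a linearization $\pi_1\cdots\pi_k$ of $\mathsf{hb}$, in which each *run* $\pi_c$ is a possibly empty sequence of events of one thread. It is a *$k$-witness* of a program if the events of each thread label a path from its initial to its final state. Context-bounded reachability asks whether a given program has a $k$-witness. In [7] runs are maximal and there are at most $k$ of them, which gives the same problem.

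### 2.2 Two-Head Automata

All our reductions use the classical encoding of machine computations by one-way automata with two heads (cf. [13]). A *two-head automaton* $A$ is a nondeterministic finite automaton over $\Sigma\times\{1,2\}$. In a move $(\gamma,d)$, head $d$ reads the letter $\gamma$. A computation is *ordered* if, in each of its prefixes, head 1 makes at least as many moves as head 2.

**Lemma 2.3.** *Fix a nondeterministic one-tape Turing machine $M$. From an input $I$ one can construct in polynomial time a two-head automaton $A$, with $\Sigma$ depending only on $M$, such that:*
1. *If $A$ has an accepting computation in which the two heads read prefixes of a common word, then $M$ accepts $I$.*
2. *If $M$ accepts $I$ within $\theta\ge|I|$ steps, then for every $N\ge(\theta+2)^2$, $A$ has an ordered accepting computation in which both heads read the same word of length $N$.*

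*Proof.* Write configurations as words, with the machine state attached to the scanned cell. Head 1 first reads the initial configuration, any number of blanks, and a delimiter $\#$. Then the following step is repeated. The heads move alternately, head 1 reading $D\#$ and head 2 reading $C\#$, and the finite control verifies that $D$ is a successor of $C$ of the same length. Once head 1 has read an accepting configuration and its delimiter, $A$ may enter its final state, where all moves are allowed.

If the heads read prefixes of one word, each $C$ is the configuration that head 1 read just before, which proves (1). For (2), list at most $\theta+1$ configurations of length $\theta+1$ with their delimiters, and pad the result to length $N$. In the final state, let head 1 finish the word first. ∎

## 3 Hardness of RMW-free Reachability

In this section we prove the lower bounds of Theorem 1.

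### 3.1 Proof Overview

One thread guesses a word and a second thread copies it. A third thread runs $A$, with head 1 on the original and head 2 on the copy. By Lemma 2.2, we can prevent a reader from seeing a letter twice. It may still skip letters, so the two heads may see different words.

We detect skipping by counting, in the manner of the expand-and-fold constructions for lossy channel systems [14]. The three threads form a ring. In the first rounds the length of the circulating word is repeatedly multiplied by a number $B$, so the guessed word has at most $N=B^{r+1}$ letters. In the last rounds, repeated division by $B$ verifies that the two heads together read at least $2N$ letters. Hence neither head skipped anything. Each round costs three contexts.

Two features of shared memory need care. Locations are reused, so a read must not return a message from another round. Moreover, reading the copy hides old writes of the original. The latter is harmless for ordered computations.

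### 3.2 Formal Reduction

Fix a two-head automaton $A$ and integers $B\ge2$ and $r\ge0$. Let $N=B^{r+1}$, and let $b$ be the number of bits of $2r+1$. The program $P(A,B,r)$ has threads $t_1,t_2,t_3$. Thread $t_1$ writes only to $x$, while $t_2$ and $t_3$ write only to $y$.

**Phases and messages.** Each thread executes a sequence of *phases*. The $n$-th phase of $t_i$ has number $j=3(n-1)+i$ and belongs to *round* $n$. Every value written in phase $j$ carries the tag $j\bmod 6$. To compute it, a thread only keeps the parity of $n$.

A *symbol* is a bit or a letter of $\Sigma$, and the two kinds are distinct. There are two further values, a separator and an end marker. To *send* a symbol, a phase writes the symbol and then a separator. To *receive* a symbol from phase $j'$, it reads the symbol and then a separator, both with tag $j'\bmod 6$, on the location to which phase $j'$ writes.

**The code of phase $j$.**

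1. *Header.* Receive $b$ bits from phase $j-1$, least significant first, and send them on one at a time. Thread $t_1$ adds one to the number while doing so. Phase 1 receives nothing and sends the number 1. Let $\rho$ be the number sent. The thread remembers only how $\rho$ compares with $r+1$ and with $2r+1$.
2. *Body.* Perform the task given by the table below, sending at least one letter.
3. *End.* Unless $j=1$, read an end marker with the tag and location of phase $j-1$. Then write an end marker; we call this write $\mathrm{end}_j$. Terminate if $\rho=2r+1$, and otherwise start phase $j+3$.

| | $\rho\le r$ | $\rho=r+1$ | $\rho>r+1$ |
|---|---|---|---|
| $t_1$ | expand | expand | copy |
| $t_2$ | copy | copy | copy |
| $t_3$ | copy | check | shrink |

The first three tasks below receive from phase $j-1$, and repeat their step any number of times.

- *Copy:* receive a letter and send it.
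- *Expand:* receive a letter and send $B$ arbitrary letters. Phase 1 receives nothing and sends exactly $B$ letters.
- *Shrink:* receive $B$ letters and send one letter.
- *Check:* follow an accepting computation of $A$. For a move $(\gamma,1)$, receive $\gamma$ from phase $j-2$. For a move $(\gamma,2)$, receive $\gamma$ from phase $j-1$. Send one letter after every $2B$-th move.

**Size.** A thread stores a position in the header, a state of $A$, a counter below $2B$, a symbol, and constantly many bits. Thus the program can be built in time polynomial in $|A|$, $B$ and $b$. Its set of values depends only on $\Sigma$.

In the *compact variant*, each thread keeps its counter in binary in $O(\log B)$ private locations, which it initializes itself. A read of a private location returns the latest write of the thread, and creates no edge between threads. The proofs below therefore apply unchanged. The compact variant can be built in time polynomial in $|A|$, $\log B$ and $b$.

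### 3.3 Soundness

**Lemma 3.1.** *If $P(A,B,r)$ has a $k$-witness for some $k$, then $A$ has an accepting computation in which both heads read the same word of length $N$. Moreover, the witness has at least $N$ events.*

We first show that the tags separate the rounds.

**Lemma 3.2.** *In a witness, every read of phase $j$ that asks for the tag of phase $j-d$, where $d\in\{1,2\}$, reads from phase $j-d$.*

*Proof.* Suppose not, and take an $\mathsf{hb}$-minimal offending read $a$, in phase $j$. Its source $w$ is in a phase $i\ne j-d$ with $i\equiv j-d\pmod 6$.

If $l>1$ and $\mathrm{end}_l\xrightarrow{\mathsf{hb}}a$, then by minimality phase $l$ has read $\mathrm{end}_{l-1}$. By induction,
$$\mathrm{end}_l\xrightarrow{\mathsf{hb}}a\quad\text{implies}\quad \mathrm{end}_{l'}\xrightarrow{\mathsf{hb}}a\ \text{ for all } l'\le l. \tag{1}$$

If $i>j-d$, then $i-3>j$. Since $\mathrm{end}_{i-3}\xrightarrow{\mathsf{po}}w\xrightarrow{\mathsf{rf}}a$, (1) gives $\mathrm{end}_j\xrightarrow{\mathsf{hb}}a$. Together with $a\xrightarrow{\mathsf{po}}\mathrm{end}_j$, this is a cycle.

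If $i<j-d$, then $i+3<j-3$. Since $\mathrm{end}_{j-3}\xrightarrow{\mathsf{po}}a$, (1) gives $w\xrightarrow{\mathsf{po}}\mathrm{end}_{i+3}\xrightarrow{\mathsf{hb}}a$. The two writes are on the same location, so $w$ is hidden. ∎

*Proof of Lemma 3.1.* By Lemmas 3.2 and 2.2, the symbols that a phase receives from another phase form a subsequence of those that the latter sends. Each phase sends exactly $b$ bits and the next one receives exactly $b$ bits. Hence headers arrive intact, and $\rho$ is always the number of the round.

By induction, $t_1$ sends at most $B^\rho$ letters in each round $\rho\le r+1$. Let $\sigma$ be the word it sends in round $r+1$, so $|\sigma|\le N$. The words $\sigma_1,\sigma_2$ read by the two heads are subsequences of $\sigma$.

In round $2r+1$, thread $t_3$ sends at least one letter. Going backwards, it sends at least $B^i$ letters in round $2r+1-i$, for $0\le i\le r$. The check therefore sends at least $B^r$ letters, so $|\sigma_1|+|\sigma_2|\ge 2B\cdot B^r=2N$. This forces $\sigma_1=\sigma_2=\sigma$ and $|\sigma|=N$. ∎

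### 3.4 Completeness

**Lemma 3.3.** *If $A$ has an ordered accepting computation in which both heads read the same word $\sigma$ of length $N$, then $P(A,B,r)$ has a $(6r+3)$-witness.*

*Proof.* Let each phase $j>1$ read every write of phase $j-1$ exactly once, in order. Then $t_1$ sends $N$ letters in round $r+1$, and we choose them to spell $\sigma$. The check follows the given computation, with head 1 reading the body of phase $3r+1$ in order. All threads terminate. Every $\mathsf{rf}$-edge on $x$ or $y$ goes to a later phase, so $\mathsf{hb}$ is irreflexive and the $6r+3$ phases can serve as runs.

*Specifying $\mathsf{mo}$.* On $x$, let $\mathsf{mo}$ follow $\mathsf{po}$. For a write $w$ on $y$, let $\tau(w)$ be $w$ itself if $w$ is in $t_3$, and its unique reader if $w$ is in $t_2$. In both cases $\tau(w)$ is in $t_3$. Order the writes on $y$ by the program order of their $\tau$-images. This order agrees with $\mathsf{po}$ within each thread.

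It remains to prove (coh). Let $w\xrightarrow{\mathsf{hb}}a$ on one location.

*Location $y$.* If both events are in $t_2$, then $a$ is a write and $w<a$. Otherwise $\tau(w)\xrightarrow{\mathsf{hb}^?}a$, because a path can leave $t_2$ only through an edge $w'\xrightarrow{\mathsf{rf}}\tau(w')$. We claim that $\tau(w)\xrightarrow{\mathsf{po}^?}\tau(\mathrm{ts}(a))$, which means $w\le\mathrm{ts}(a)$.

- If $a$ is in $t_3$, then $a=\tau(\mathrm{ts}(a))$.
- If $a$ is in $t_2$, then $a\xrightarrow{\mathsf{rf}}\tau(\mathrm{ts}(a))$.
- If $a$ is in $t_1$, consider the last edge by which a path from $\tau(w)$ to $a$ enters $t_1$. It starts at a write of $t_3$. That write is no later than $\mathrm{ts}(a)$, since $t_1$ reads these writes in order.

*Location $x$.* Here $w$ is in $t_1$, and the case that $a$ is in $t_1$ is immediate. Otherwise, consider the last edge by which a path from $w$ to $a$ enters the thread of $a$. If it starts in $t_1$, it starts no later than $\mathrm{ts}(a)$, as both $t_2$ and $t_3$ read $x$ in order. Thus $w\le\mathrm{ts}(a)$.

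In the remaining case, the edge starts at a write $w'$ of $t_2$, and $a$ belongs to the $i$-th move of head 1, for some $i$. The computation is ordered, so head 2 has made at most $i-1$ moves before $a$. Hence $t_2$ executed $w'$ before it began to receive the $i$-th letter of $\sigma$. Every write of $t_1$ that happens before $w'$ thus precedes that letter, and $w<\mathrm{ts}(a)$. ∎

**Proof of the lower bounds of Theorem 1.** Let $M$ accept a complete language for the class in question, and let $\theta\ge|I|$ be its time bound on input $I$. Take $A$ from Lemma 2.3, and choose $B$ and $r$ with $B^{r+1}\ge(\theta+2)^2$. By Lemmas 2.3, 3.1 and 3.3, for every $k\ge 6r+3$, the machine accepts $I$ iff $P(A,B,r)$ has a $k$-witness. The following choices give polynomial-time reductions.

- For NP with $k=3$ and two locations, take $r=0$ and $B$ polynomial.
- For NEXPTIME with $k=3$, take $r=0$ and $B$ exponential, and use the compact variant.
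- For NEXPTIME with unary $k$ and two locations, take $B=2$ and $r$ polynomial.
- For 2NEXPTIME with binary $k$ and two locations, take $B=2$ and $r$ exponential. Then $b$ is polynomial. ∎

## 4 Undecidability with RMWs

In this section we prove Theorems 3(1) and 2(2). Let $M$ accept an undecidable language, and let $A$ be obtained from an input $I$ by Lemma 2.3. Subscripts of locations are taken modulo 2.

### 4.1 Three Contexts

**RMW channels.** We use a version of the no-skipping technique of Abdulla et al. [1]. A channel has two locations $x_0,x_1$. The sender's $n$-th message is a plain write $m_n$ on $x_n$, and the value of $m_1$ carries a special flag.

The receiver's $n$-th *receive* starts with an RMW $e_n$ on $x_n$. It reads a value of the sender, flagged iff $n=1$, and writes the value $\checkmark$. If $n>1$, the receiver then reads $\checkmark$ from $x_{n-1}$. Other threads may write to $x_0$ and $x_1$, but only with other values.

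**Lemma 4.1.** *In a consistent graph, if the $n$-th receive is completed, then $e_n$ reads from $m_n$.*

*Proof.* We use induction on $n$. The flag settles $n=1$. Let $n>1$, and let $e_n$ read from $m_j$, where $j\equiv n\pmod 2$. If $j<n$, then $m_j$ already has the immediate successor $e_j$, contrary to (at). If $j>n$, then $m_{n+1}$ happens before the read of $\checkmark$ from $x_{n-1}$. That read has a source $e_i$ with $i\le n-1$, so $m_{n-1}<m_{n+1}<e_i\le e_{n-1}$. This contradicts (at) for $e_{n-1}$. ∎

**Proof of Theorem 3(1).** Use three channels $C_{12},C_{13},C_{23}$ on disjoint locations. Thread $t_1$ repeatedly guesses a letter and sends it on $C_{12}$ and then on $C_{13}$. Thread $t_2$ forwards letters from $C_{12}$ to $C_{23}$, one at a time. Both may stop after any letter. Thread $t_3$ follows an accepting computation of $A$, with head 1 receiving from $C_{13}$ and head 2 from $C_{23}$. In any witness, both heads read prefixes of the guessed word by Lemma 4.1. Hence $M$ accepts $I$.

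Conversely, take an ordered computation from Lemma 2.3(2). On each channel, let $e_n$ read from $m_n$, let the read that follows it read from $e_{n-1}$, and set $m_n<e_n<m_{n+2}$. The threads, in the order $t_1,t_2,t_3$, form three runs, and (at) holds.

For (coh), it suffices that no $m_j$ with $j>n$ happens before an event of the $n$-th receive on the same channel. This is clear for $C_{12}$ and $C_{23}$, where the channel is the only route from sender to receiver. Before its $n$-th receive on $C_{13}$, thread $t_3$ has received at most $n-1$ letters on $C_{23}$. These reveal nothing of $t_1$ beyond its $(n-1)$-th letter. ∎

### 4.2 Two RMW Locations: Proof Overview

The construction above spends two RMW locations on each channel. With only two in total, the word will have to travel through plain accesses.

Conrado and Pavlogiannis [7] build a perfect channel from plain accesses. Before reading a message, a receiver writes a marker to the same location, which forces the marker below the message in $\mathsf{mo}$. A thread that skips ahead then finds such a marker unreadable. Their mechanism relies on two pairs of threads that exchange handshakes after every message, so it needs unboundedly many contexts.

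We keep their markers, but arrange for all $\mathsf{rf}$-edges to flow in one direction through seven *workers*. The workers no longer synchronize with each other. Instead, they follow the ticks of a *clock* that has run before them, and leave a *barrier* write after each tick. A *referee* runs last and consumes the ticks through an RMW channel. While the referee can still read its own RMW on tick $n$, it cannot have seen the barrier of round $n$. In this way it certifies afterwards that the workers kept in step.

### 4.3 Formal Reduction

The workers are $H,S_0,S_1,R_0,R_1,T_0,T_1$, with subscripts taken modulo 2. The locations are $x_0,x_1,y_0,y_1,z_0,z_1$ and one report location per worker.

The *stamp* of a positive integer consists of its residue modulo 4 and a bit saying whether it equals 1. Each kind of write below has its own values. Ticks, reports and the writes $h_j,m_j,u_j,g_j$ also carry the stamp of their index.

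**The clock** writes *ticks* $\kappa_1,\kappa_2,\dots$, with $\kappa_n$ on $x_n$. It may stop after any tick.

**A worker** executes rounds $n=1,2,\dots$, and may stop after any of them. In round $n$ it does the following.

1. It either idles or performs its next *action*.
2. It writes a *report* with the stamp of $n$. The report says whether it acted, and with which letter, if any.
3. It reads a tick with the stamp of $n$ from $x_n$.
4. It writes a barrier to $x_n$.

Worker $H$ has the actions $j=1,2,3,\dots$. Workers $S_i,R_i,T_i$ have the actions $j\ge1$ with $j\equiv i\pmod 2$. Action $j$ is given by the following table.

| Worker | Action $j$ |
|---|---|
| $H$ | Write $h_j$ to $y_j$. |
| $S_j$ | Write $m_j$, carrying any letter, to $y_j$. Then read from $y_j$ an $h$-value with the stamp of $j$. |
| $R_j$ | Write $u_j$ to $y_j$. Then read from $y_j$ an $m$-value with the stamp of $j$ and any letter. Then write $g_j$ to $z_j$. |
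| $T_j$ | Read from $z_j$ a $g$-value with the stamp of $j$. Then, if $j>1$, read from $y_{j-1}$ a $u$-value with the stamp of $j-1$. |

**The referee** follows an accepting computation of $A$, one move per round. In round $n$ it first performs the $n$-th receive on the RMW channel from the clock, with RMW $e_n$. Next it reads from each worker a report with the stamp of $n$. Finally it reads $\checkmark$ from $x_n$; call this read $c_n$. The reports must match the move as follows.

- If the move is $(\gamma,1)$ and is the $j$-th move of head 1, then exactly $H$ and $S_j$ acted, the latter with letter $\gamma$.
- If the move is $(\gamma,2)$ and is the $j$-th move of head 2, then exactly $R_j$ and $T_j$ acted, the former with letter $\gamma$.

All nine threads are finite-state. The only RMWs are those of the referee, on $x_0$ and $x_1$.

### 4.4 Soundness

Fix a witness. Workers may execute more rounds than the referee, but we only reason about actions in rounds that the referee executes.

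**Lemma 4.2.** *Let $n$ be a round of the referee. The reports that it reads in round $n$ were written in round $n$. Moreover, no worker event of a round after $n$ happens before an event of an action in round $n$.*

*Proof.* By Lemma 4.1, $e_n$ immediately follows $\kappa_n$ in $\mathsf{mo}$. By Lemma 2.2, a worker in its round $n$ reads a tick $\kappa_{n'}$ on $x_n$ with $n'\ge n$. Its barrier of round $n$ is therefore after $\kappa_n$, and hence after $e_n$. Since $\mathrm{ts}(c_n)\le e_n$, this barrier does not happen before $c_n$. Neither does any event of a later round of that worker.

The reports read in round $n$ come from rounds at least $n$, by Lemma 2.2. They happen before $c_n$, so they come from round $n$. Consequently every action of round $n$ happens before $c_n$, which gives the second claim. ∎

It follows that $H$ and $S_j$ perform action $j$ in the round of the $j$-th move of head 1. Likewise, $R_j$ and $T_j$ perform action $j$ in the round of the $j$-th move of head 2. In these actions,
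$$S_j \text{ reads from } h_j,\qquad T_j \text{ reads from } g_j \text{ and, if } j>1, \text{ from } u_{j-1}. \tag{2}$$
Indeed, Lemma 2.2 excludes sources with a smaller index. Sources with a larger index are written in later rounds, and Lemma 4.2 excludes them.

**Lemma 4.3.** *For every $j$ such that head 2 makes a $j$-th move, $R_j$ reads from $m_j$ in action $j$.*

*Proof.* We use induction on $j$. The stamp settles $j=1$. Let $j>1$, and let $m_{j'}$ be the source. By Lemma 2.2, $j'\ge j$, and the two indices have the same parity. Suppose that $j'\ge j+2$. By Lemma 4.2, $m_{j'}$ is written no later than the current round, so (2) applies to $S_{j-1}$ and $S_j$.

Worker $R_{j-1}$ writes $u_{j-1}$ and then, by induction, reads from $m_{j-1}$. Worker $S_{j-1}$ writes $m_{j-1}$ and then reads from $h_{j-1}$. By (coh),
$$u_{j-1}<m_{j-1}<h_{j-1}.$$
Let $a$ be the read of $u_{j-1}$ in action $j$ of $T_j$. We have
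$$h_{j-1}\xrightarrow{\mathsf{po}}h_j\xrightarrow{\mathsf{rf};\mathsf{po}}m_{j'}\xrightarrow{\mathsf{rf};\mathsf{po}}g_j\xrightarrow{\mathsf{rf};\mathsf{po}}a .$$
By (coh), $h_{j-1}\le u_{j-1}$, a contradiction. ∎

By Lemma 4.2, each such $m_j$ is written in a round of the referee, so it carries the $j$-th letter of head 1. Thus head 2 reads a prefix of the word of head 1, and $M$ accepts $I$.

### 4.5 Completeness

Suppose that $M$ accepts $I$, and take an ordered computation from Lemma 2.3(2).

**The execution graph.** There is one tick and one round per move, and the workers act as the move requires. Every read that asks for the stamp of an index reads from the write with exactly that index. Every read of $\checkmark$ reads from the referee's latest RMW on that location.

Executing the clock, the workers in the order listed, and then the referee gives a linearization of $\mathsf{hb}$ with nine runs. On locations with a single writer, $\mathsf{mo}$ follows $\mathsf{po}$. On the others, set
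$$\kappa_n<e_n<(\text{barriers of round }n)<\kappa_{n+2},\qquad u_j<m_j<h_j<u_{j+2},$$
with the barriers of one round in any order. Then (at) holds, and we turn to (coh).

Assign $\kappa_n$ to round $n$. Since the computation is ordered, $m_j$ is written in an earlier round than the one in which it is read. It follows that no $\mathsf{po}$- or $\mathsf{rf}$-edge decreases the round.

**Reports and $z$-locations.** Each read is in the round of its source, and later writes to the location are in later rounds. So (coh) holds.

**$x$-locations.** A barrier is the last event of its round and is never read. Hence only barriers of rounds before $n$ happen before an event of round $n$. Those on $x_n$ belong to rounds at most $n-2$, so they precede $\kappa_n$. Only ticks and RMWs of index at most $n$ happen before an event of round $n$, and the RMWs happen only before events of the referee. This proves (coh) for all accesses to $x_n$ in round $n$.

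The remaining access is the referee's read of $e_{n-1}$ in round $n$. It precedes the report reads of that round, so no barrier of round $n-1$ happens before it. All writes on $x_{n-1}$ that happen before it are thus at most $e_{n-1}$.

**$y$-locations.** A path between two workers stays among the workers, and its $\mathsf{rf}$-edges connect actions. Such a path never decreases the index of the action.

Suppose that $w\xrightarrow{\mathsf{hb}}a$ and $\mathrm{ts}(a)<w$. Let $i$ be the index of $\mathrm{ts}(a)$, so $a$ is in an action of index $i$ or $i+1$. The index of $w$ is at least $i$, at most $i+1$, and of the same parity as $i$. Hence it equals $i$, which leaves two cases.

- *$w=h_i$ and $\mathrm{ts}(a)\in\{u_i,m_i\}$.* The path leaves $H$ into a read of $S_0$ or $S_1$, in an action of index at least $i$. This read is not $a$, and it is the last event of its action. The path can continue only to actions of index at least $i+2$, so it misses $a$.
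- *$w=m_i$ and $\mathrm{ts}(a)=u_i$.* Then $a$ is $u_i$ or its reader in $T_{i+1}$. The path leaves $S_i$ into $R_i$ after $u_i$, so $a\ne u_i$. It can reach $T_{i+1}$ only through some $u_{i'}$ with $i'\ge i+2$, so it again misses $a$.

The graph is therefore a 9-witness. This completes the proof of Theorem 2(2). ∎

## 5 Decidability with Unboundedly Many RMWs

We now prove the upper bounds. For Theorems 1 and 2(1) we refine the collapsing argument of [7]. That argument moves a single write forward in $\mathsf{mo}$, which is unsafe when the write is an RMW. We move an entire chain of RMWs, and choose the collapsed segment so that a chain attached to an earlier run never has to move.

An RMW is *remote* if its source is in an earlier run. A *switch* is a remote RMW whose location differs from that of the preceding remote RMW of the same run. The first remote RMW of a run is not a switch. Let
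$$\Lambda=|Q|\cdot(3|\mathsf{Val}|+1)^{|\mathsf{Loc}|}.$$

**Lemma 5.1.** *If a program has a $k$-witness with at most $s$ switches, then it has such a witness with at most $(s+1)(\Lambda+1)^{2k}$ events, and with no more RMWs than the original.*

### 5.1 Reducible Traces

Fix a witness, and fix an accepting LTS path for each thread.

**Blocks and windows.** By (at), the writes on a location split into *blocks*. Each block is an interval of $\mathsf{mo}$, consisting of a plain write followed by a maximal $\mathsf{rf}$-chain of RMWs.

An event is *marked* if it is a switch or is read by an event of a later run. A *window* is a maximal segment of unmarked events in a run. All remote RMWs of a window access the same location. The *positions* of a window are the gaps between its events, together with its two ends.

**Summaries.** Let $p$ be a position of a window $W$ in $\pi_c$. A write is *live* at $p$ if it lies in $\pi_c$ before $p$ and is read by an event of $\pi_c$ after $p$. Since hidden writes are not read, a live write is the last write of $\pi_c$ on its location before $p$.

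For a live write, let $f$ be the first member of its block that lies in $\pi_c$. The *kind* of the live write is

- *old*, if $f$ precedes $W$;
- *fresh*, if $f$ is a plain write in $W$;
- *anchored*, if $f$ is an RMW in $W$. In this case $f$ is remote.

The *summary* of $p$ records the LTS state at $p$. For each location, it also records either that no write is live, or the value and kind of the live write. There are at most $\Lambda$ summaries.

**Collapsible pairs.** Let $p$ precede $q$ in one window. The pair is *collapsible* if $p$ and $q$ have the same summary, and either

- (a) no remote RMW lies between them, or
- (b) each of them is immediately followed by a remote RMW of the window.

**Lemma 5.2.** *A $k$-witness with at most $s$ switches and no collapsible pair has at most $(s+1)(\Lambda+1)^{2k}$ events.*

*Proof.* By (b), a window has at most $\Lambda$ remote RMWs. They cut it into at most $\Lambda+1$ segments, each with at most $\Lambda-1$ events by (a). A window thus has at most $\Lambda^2+\Lambda-1$ events.

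Let $N_c=|\pi_c|+\dots+|\pi_k|$ and $N_{k+1}=0$. Run $\pi_c$ has at most $N_{c+1}+s$ marked events, so $|\pi_c|\le(N_{c+1}+s+1)(\Lambda^2+\Lambda)$. Hence $N_c+s+1\le(\Lambda+1)^2(N_{c+1}+s+1)$, and the bound follows. ∎

### 5.2 A Small Model Property

To prove Lemma 5.1, it suffices to shorten any witness that has a collapsible pair $p,q$, without adding switches or RMWs. Let the pair lie in a window $W$ of $\pi_c$, and delete the set $D$ of events between $p$ and $q$. The LTS states at $p$ and $q$ agree, so the thread still reaches its final state.

**Repairing $\mathsf{rf}$.** If no surviving event reads from a write of $D$ on a location $x$, we restrict $\mathsf{rf}$ and $\mathsf{mo}$ on $x$ to the survivors.

Otherwise, since $D$ is unmarked, every such reader is in $\pi_c$ after $q$. Its source is therefore the write $v\in D$ that is live on $x$ at $q$. Let $u$ be the write live on $x$ at $p$. It has the same value and kind as $v$. We redirect the surviving readers of $v$ to $u$.

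*Claim. Either $u$ and $v$ are in one block, or both are fresh.*

Suppose that both are old. The last write on $x$ in $\pi_c$ before $W$ lies, in $\mathsf{po}^?$, between $u$ and the first member of its block in $\pi_c$. Blocks are intervals, so this write is in the block of $u$. For the same reason it is in the block of $v$.

Suppose that both are anchored, and let $f$ be the remote RMW that anchors $v$. In case (a), $f$ precedes $p$. Then $f\le u<v$, so $u$ is in the block of $v$. In case (b), the remote RMW that follows $q$ has the same location $x$ as $f$. It does not read from $v$, and it hides $v$ from the rest of the run. Then $v$ is not live at $q$, a contradiction. This proves the claim.

**Repairing $\mathsf{mo}$.** If $u$ and $v$ are in one block, we restrict $\mathsf{mo}$ to the survivors. The writes strictly between $u$ and $v$ in $\mathsf{mo}$ are also between them in $\mathsf{hb}$, so they are in $D$. Thus $u$ takes exactly the place of $v$.

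Otherwise, let $K$ be the block of $u$. It starts with a plain write in $W$, and lies entirely below $v$ in $\mathsf{mo}$. Every event $a$ with $\mathrm{ts}(a)\in K$ lies in $W$ before $v$. This follows by induction along $K$: a member of $K$ in $W$ is unmarked, so its readers follow it in $\pi_c$, and they precede $v$ by (coh).

Let $X$ be the set of surviving events $a$ with $\mathrm{ts}(a)\in K$. They all precede $p$, and the surviving writes of $K$ are those up to $u$. We move these writes, in their order, to the place of $v$ in $\mathsf{mo}$.

**Consistency.** Below, $\mathsf{hb}$, $<$ and $\mathrm{ts}$ refer to the old graph. The new $\mathsf{rf}$-edges are old $\mathsf{po}$-edges, so the new happens-before relation is contained in $\mathsf{hb}$. It is therefore irreflexive. For the same reason, (coh) and (at) are inherited on locations without redirection, and on those where $u$ and $v$ share a block. Consider a location on which $K$ was moved.

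For (at), a surviving RMW that read from $v$ now immediately follows $u$. Any other surviving RMW keeps its source. The two were adjacent, and either both moved or neither did, so they remain adjacent.

For (coh), let $w\xrightarrow{\mathsf{hb}}a$ be survivors on this location, so that $w\le\mathrm{ts}(a)$. If both or neither are in $X$, the inequality is preserved, with $u$ in place of $v$. If only $a$ is in $X$, then $w<\mathrm{ts}(a)<v$, so $w$ precedes all moved writes.

Finally, let $w\in X$ and $a\notin X$. We show that $v\xrightarrow{\mathsf{hb}}a$.

- The event $a$ cannot be in $\pi_c$ before $p$. Otherwise, take a reader $a'$ of $u$ in $\pi_c$ after $p$. Then $w\le\mathrm{ts}(a)\le\mathrm{ts}(a')$ with both ends in $K$, so $a\in X$.
- If $a$ is in $\pi_c$ after $q$, then $v\xrightarrow{\mathsf{po}}a$.
- If $a$ is in a later run, consider the edge by which a path from $w$ to $a$ leaves $\pi_c$. If it is a $\mathsf{po}$-edge, its target is $\mathsf{po}$-after $v$. If it is an $\mathsf{rf}$-edge, it starts at a marked event after $w$. That event comes after $W$, and hence after $v$.

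Thus $v\le\mathrm{ts}(a)$. In the new order, $w$ is at most $u$, which occupies the place of $v$. So (coh) holds.

Redirected events still read from their own run. The remote RMWs of each run therefore form a subsequence of the old ones, and the number of switches does not grow. Together with Lemma 5.2, this proves Lemma 5.1. ∎

**Proof of Theorem 2(1) and of the upper bounds of Theorem 1.** If each thread applies RMWs to at most one location, no trace has a switch. Guess a trace with at most $(\Lambda+1)^{2k}$ events, and verify it in time polynomial in its size and that of the program. The bound is polynomial when $k$ and $|\mathsf{Loc}|$ are fixed, exponential for unary $k$, and doubly exponential for binary $k$. ∎

**Further consequences.** For unary $k$, Lemma 5.1 keeps the bounded-RMW problem of [7] in NEXPTIME even when the bound on RMWs is given in binary.

The upper bounds also tolerate RMWs on any further locations whose writes are totally ordered by $\mathsf{hb}$ in every execution, such as correctly used spin locks. On such a location, every RMW of a run except the first reads from within the run. Hence there are at most $2k|\mathsf{Loc}|$ switches.

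For RMW-free programs over a fixed set of values, the size bound is $2^{O(k(\log|Q|+|\mathsf{Loc}|))}$. This is tight up to the constant in the exponent. In Section 3, let $A$ accept everything, and let $B=n2^\ell$ with $n\ge\ell+r+2$. Keep each counter modulo $n$ in the control state, and its remaining bits in private locations. The program has $n^{O(1)}$ states and $O(\ell+1)$ locations. It has a $(6r+3)$-witness, and every witness has at least $(n2^\ell)^{r+1}$ events by Lemma 3.1.

### 5.3 Two Threads, Two Contexts, or One Location

We finish with the proof of Theorem 3(2). If $k\le2$, at most two threads have events, so that case reduces to the case of two threads.

**A normal form for two threads.** We may assume that runs are non-empty and alternate between the threads. We may also assume that the first event of each $\pi_c$ with $c\ge3$ reads from $\pi_{c-1}$. Otherwise, move that event to the end of $\pi_{c-2}$, and remove or merge runs as needed. This process terminates, because it decreases the sum of the run indices of all events. In normal form, all of $\pi_1\cdots\pi_{c-2}$ happens before every event of $\pi_c$.

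We generate the events on demand. Generate the whole last run, then what remains of the run before it, and so on, each in program order. Whenever an event of $\pi_c$ reads from $\pi_{c-1}$, first generate $\pi_{c-1}$ up to its source, recursively. At the time an event $a$ of $\pi_c$ is generated, the generated part of $\pi_{c-1}$ then happens before $a$.

The *candidates* of $a$ are the following writes on its location, when they exist:

- the last write of its own thread before $a$;
- the last write of the other thread in $\pi_1\cdots\pi_{c-2}$ and the generated part of $\pi_{c-1}$.

Both happen before $a$. If $a$ reads, its source is a candidate, since earlier writes are hidden.

**The algorithm.** Guess the number of runs, the first thread, and the LTS states at the boundaries of the runs. For each run and location, guess the label of the last write, if there is one. Call these writes *final*. Then guess the events one at a time, interleaving the runs arbitrarily, and verify that each run agrees with these guesses.

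A write is *active* if it is final, or is the latest generated write of its run on its location. A write that is superseded is discarded only after the superseding event has been processed. All candidates are active, and there are $O(k|\mathsf{Loc}|)$ active writes.

For each location, the algorithm stores the labels of the active writes, a linear order on them, and a partition of this order into intervals, called *classes*. A write that becomes active is inserted nondeterministically. The algorithm checks the following.

1. Each reading event takes as its source a candidate with the right value. Every candidate of an event $a$ is at most $\mathrm{ts}(a)$.
2. Each RMW is in the class of its source, and no write is the source of two RMWs.
3. No class ever receives two plain writes.

Checks 2 and 3 need one extra bit per active write and per class, so the algorithm uses polynomial space. A witness in normal form, generated on demand, passes the checks with $\mathsf{mo}$ as the order and blocks as classes.

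Conversely, suppose that the algorithm accepts. Mirror each insertion in a partitioned order on all writes of the location, including the discarded ones. A write that joins a class is inserted within the interval of that class, and a write that opens a class is inserted between intervals. Let $\mathsf{mo}$ be the resulting order.

Candidates precede their events in $\pi_1\pi_2\cdots$, so this sequence linearizes $\mathsf{hb}$. By checks 1–3, every class is a single $\mathsf{mo}$-increasing $\mathsf{rf}$-chain, which gives (at). By check 1, $\mathsf{mo}$ agrees with $\mathsf{po}$. An event of $\pi_{c-1}$ that happens before $a\in\pi_c$ is generated before $a$, because $\pi_c$ reads only from the generated part of $\pi_{c-1}$. Hence every write on the location of $a$ that happens before $a$ is $\mathsf{po}^?$-before a candidate of $a$. Check 1 now gives (coh).

**One location.** Sort the events of a consistent graph by $\mathrm{ts}$. Put each write before its plain readers, and break the remaining ties along $\mathsf{hb}$. By (coh), this order extends $\mathsf{hb}$. By (at), every reading event reads from the latest write before it. So the graph comes from an SC interleaving, and conversely every SC interleaving gives a consistent graph.

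It thus suffices to guess the thread of each run and simulate the program under SC. The simulation assigns to each event the index of a run of its thread, such that indices never decrease along $\mathsf{po}$ or $\mathsf{rf}$. It stores one index per thread and one for the latest write, which takes polynomial space.

In both cases, Savitch's theorem completes the proof. ∎

## 6 Related Work

Context bounding was introduced for SC in [12], and its complexity was studied further in [10]. It has been adapted to TSO [5] and POWER [2]. Under Release/Acquire, reachability is also decidable for executions with boundedly many view switches [1] or of bounded treewidth [8]. The strong, weak and localized variants of the model have decidable reachability without any bound [11, 15]. For relaxed accesses, reachability is undecidable with two threads and two locations [9].

The closest work is [7], whose complexity question Theorem 1 answers. The summaries and the $\mathsf{mo}$-repair of Section 5 extend its small-model proof, and the markers $u_j$ of Section 4 come from its RMW-free channel. The RMW channel of Section 4.1 follows [1].

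Making a lossy computation exact by generating and later recovering a large count is a familiar idea from lower bounds for lossy channel systems [14]. Aiswarya, Mal and Saivasan [3, 4] proved NEXPTIME- and 2NEXPTIME-completeness for classes of acyclic subword constraints, and related them to acyclic lossy channel systems. They also use exact lengths to force equality between a word and its subword. In their setting the number of constraints or processes is part of the input. Our reduction works with three finite-state threads, two shared locations, and the causality constraints of Release/Acquire.

## 7 Conclusion

The NEXPTIME bound of [7] for context-bounded reachability is optimal, already for RMW-free programs with three threads and either two locations or three contexts. Its bound on RMWs can be replaced by the condition that each thread applies RMWs to one location, whereas one thread with two such locations makes the problem undecidable. The latter reduction uses nine contexts, and two contexts are always decidable. For programs with only two RMW locations, decidability with three to eight contexts remains open.
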